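# The Exponential Price of the Sharing Incentive in Online Multi-Analyst Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When several analysts pool a privacy budget, the sharing incentive promises each of them at least the utility they would get alone. Pujol, Sun, Fain and Machanavajjhala argued that this promise costs an online mechanism a factor $k^{2/3}$ in the number of queries it can answer, where $k$ is the number of analysts. We show that the cost can be exponential, even for two analysts.

With budget $\epsilon$ and error threshold $\alpha$, an unconstrained mechanism answers $e^{(1-o(1))\alpha\epsilon}$ histogram queries. If analysts are served optimally when alone, the sharing incentive reduces this to $e^{(1+o(1))\alpha\epsilon/k}$. The loss remains exponential if they are served only as well as by the Laplace mechanism. For arbitrary counting queries, we determine the query limit to within an additive $\epsilon/2$. We also show that protecting a miss rate $\beta$ for late analysts can cost a factor $\Theta(1/\beta)$ in expected utility. We give mechanisms matching all three limits.

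## 1 Introduction

A curator who protects a dataset with differential privacy has a finite budget, and often several analysts with claims on it. Pujol, Wu, Fain and Machanavajjhala [15] proposed conditions under which such analysts should be willing to pool their shares. The basic one is the **Sharing Incentive**: nobody does worse in the collective than alone. A stronger one is **Analyst Monotonicity**: nobody is harmed when another analyst joins.

Pujol, Sun, Fain and Machanavajjhala [14] carried these conditions to the online setting. Their main theorem, the Sharing Incentive Query Limit, rests on the observation that a mechanism serving an early analyst cannot know what the others will ask. They bound the number of queries it can answer by $O((\alpha\epsilon/k)^{2/3})$, against $(\alpha\epsilon)^{2/3}$ for the Laplace mechanism. For fixed $k$, this is a constant-factor loss.

We know of no later strengthening of that theorem. Zhang and He [18] build a multi-analyst system around a different notion of fairness. Khoshmehr and Beltran [10] prove an impossibility result for deterministic online allocators of an additive budget, without a sharing constraint. The cost of answering online for a single analyst is studied in [3, 12].

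### 1.1 Contributions

We keep the common-prefix idea of [14] and combine it with a sharp converse to composition. Every accurate answer promised to a late analyst removes a fixed amount of budget from the early ones, however the mechanism works.

- In Theorem 1 we show that the answers to **any** early workload can be simulated using only the budget that is left.
- In Theorem 2 we prove an **exponential query loss** for histograms. With optimal stand-alone service, the number of answerable queries falls to essentially its $k$-th root. With two analysts and Laplace stand-alone service, it falls from $0.01e^{\alpha\epsilon}$ to at most $e^{0.86\alpha\epsilon}$ for large $\alpha$.
- In Theorem 3 we find the limit for arbitrary counting queries **to within $\epsilon/2$ queries**, for all shares. Corollary 1 recovers the bound of [14], on its own error scale, with the sharp constant.
- In Theorem 4 we show that the loss in **expected utility** can also be $e^{\Omega(\alpha\epsilon)}$ with two analysts.
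- In Section 6 we give analyst monotonic mechanisms that match Theorems 2, 3 and 4.

## 2 Background

**Data Representation.** A database on a finite domain $\mathcal X$ is a vector of counts $x\in\mathbb N^{\mathcal X}$, where $0\in\mathbb N$. Neighbors differ by adding or removing one record. A counting query is a vector $q\in\{0,1\}^{\mathcal X}$, with true answer $q^Tx$.

**Differential Privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$$
for all neighbors $x,x'$ and all events $E$. We write $\epsilon$-DP when $\delta=0$. We use three standard facts [5]: post-processing preserves privacy, budgets add under composition, and for databases $t$ steps apart the inequality holds with parameters $(t\epsilon,te^{t\epsilon}\delta)$.

**The Laplace Histogram.** Adding independent $\mathrm{Lap}(1/\epsilon)$ noise to $N$ disjoint counts is $\epsilon$-DP [5]. By a union bound, all errors are at most $\alpha$ with probability at least $\pi$ whenever
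$$N\le(1-\pi)e^{\alpha\epsilon}.\tag{1}$$

**Accuracy.** We fix an integer $\alpha\ge1$. An answer is *accurate* if it is within $\alpha$ of the true count. A refusal is not accurate. Throughout,
$$w=2\alpha+1,\qquad c=\ln(1+1/w),\qquad\text{so that}\qquad w<1/c<w+\tfrac12 .$$
Unless stated otherwise, $o(1)$ refers to $\alpha\to\infty$ with $k$ and the shares fixed.

## 3 Problem Formulation

### 3.1 Setting

We follow [14]. Analysts $1,\dots,k$ hold positive shares $s_1,\dots,s_k$ summing to $\epsilon$. The mechanism knows the set $S$ of participants. It receives a fixed sequence $Q$ of queries, each labeled with an analyst, and its transcript must be $\epsilon_S$-DP, where $\epsilon_S=\sum_{i\in S}s_i$. It is *online*: the law of its answers to a prefix does not depend on what follows.

We write $Q^S$ and $Q^i$ for the subsequences asked by $S$ and by $i$. The utility $U_i$ is the number of accurate answers given to analyst $i$.

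### 3.2 Desiderata

**Definition 1 (Sharing Incentive [14, 15]).** For every database, every $Q$ and all $i\in S$,
$$\mathbb E[U_i(\mathcal M,Q^S,\epsilon_S)]\ge\mathbb E[U_i(\mathcal M,Q^i,s_i)].$$

**Definition 2 (Analyst Monotonicity [14, 15]).** For every database, every $Q$ and all distinct $i,j\in S$,
$$\mathbb E[U_i(\mathcal M,Q^S,\epsilon_S)]\ge\mathbb E[U_i(\mathcal M,Q^{S\setminus j},\epsilon_{S\setminus j})].$$

The second condition implies the first by induction.

### 3.3 Stand-Alone Guarantees

Definition 1 compares a mechanism with itself. A mechanism that refuses every lone analyst satisfies it, whatever it does for groups. Any limit must therefore depend on how lone analysts are served. In [14] this dependence appears inside the proof, which takes a late analyst's share to be enough for the mechanism to answer that analyst's queries. We make it a parameter.

**Definition 3 (Guarantee).** $\mathcal M$ *guarantees $g_j$ out of $d_j$* to analyst $j$ if, when $j$ participates alone, $\mathbb E[U_j]\ge g_j$ on every database and every sequence of $d_j$ counting queries.

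Every mechanism has such a guarantee, possibly with $g_j=0$. The Laplace mechanism with noise scale $\alpha$ guarantees $(1-1/e)d_j$ out of $d_j=\lfloor\alpha s_j\rfloor$. We call a guarantee *optimal* if $g_j\ge(1-o(1))ws_j$. Theorem 3 and Lemma 4 justify the name.

### 3.4 Problem Statement

Fix a set $L$ of *late* analysts with given guarantees, and call the others *early*. Put
$$D=\sum_{j\in L}d_j,\qquad g=\sum_{j\in L}g_j,\qquad b=\epsilon-cg .$$
Call $\mathcal M$ *admissible* if it is online, is $\epsilon$-DP when all $k$ analysts participate, satisfies the sharing incentive, and provides these guarantees.

**Problem 1.** How many queries of the early analysts can an admissible mechanism answer before any late analyst speaks?

## 4 Motivating Example

Alice and Bob each hold $\epsilon/2$, and Alice opens by asking for the cells of a histogram. If the curator knew that Bob would stay silent, it could answer about $e^{\alpha\epsilon}$ cells, by (1). With Alice's share alone it answers about the square root of that number.

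It is not obvious that the curator must settle for the square root, because composition only bounds privacy loss from above. If Bob asks about a disjoint part of the domain, both analysts can use all of $\epsilon$. If his stand-alone mechanism is wasteful, the curator can match it for less. The curator can also correlate their noise, or divide the budget at random.

To rule out all such strategies, we let Bob ask about *new attributes of the same people*. A single record then affects his counts in an arbitrary pattern while also affecting Alice's.

## 5 Limitations in the Online Setting

In this section all $k$ analysts participate. We read a refusal in the joint transcript as the answer $0$. This is post-processing and can only add accurate answers.

### 5.1 The Budget Owed to Late Analysts

We first need a weighted inequality in the spirit of the discrete Brunn–Minkowski inequality for sums with a cube [7]. The use of volume growth in privacy lower bounds is due to Hardt and Talwar [8].

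**Lemma 1.** *Let $f:\mathbb Z^D\to[0,\infty)$ be summable, let $\mu_1,\dots,\mu_D$ be probability mass functions on $\mathbb Z$, and let $\sigma\in\{\pm1\}$. Then*
$$\sum_z\max_{v\in\{0,1\}^D}f(z+\sigma v)\ \ge\ \sum_z f(z)\prod_{i=1}^D\bigl(1+\mu_i(z_i)\bigr).$$

*Proof.* By reflection we may take $\sigma=1$. For $D=1$, let $z^*$ maximize $f$. Bound the maximum below by $f(z+1)$ when $z<z^*$, and by $f(z)$ otherwise. The left side is then at least $\sum_z f(z)+f(z^*)$, and $f(z^*)\ge\sum_zf(z)\mu_1(z)$.

In general, let $T_if(z)=\max\{f(z),f(z+e_i)\}$, so the left side is $\sum_zT_1\cdots T_Df(z)$. For $i=1,\dots,D$ in turn, apply the one-dimensional case on every line in direction $i$. This replaces $T_i$ by the factor $1+\mu_i(z_i)$, since the factors already introduced are constant on those lines. ∎

Now take the domain $\mathcal Y\times\{0,1\}^D$. The $i$-th *probe* counts the records whose $i$-th extra bit is $1$. Let $P$ be a sequence of queries that depend only on the $\mathcal Y$ coordinate. For $y\in\mathbb N^{\mathcal Y}$ and an integer $H\ge1$, let
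$$\Omega(y)=\Bigl\{x:\ \sum_v x(u,v)=y(u)+H\ \text{ for all }u\in\mathcal Y\Bigr\}.$$
We write $\mathbb E_y$ for expectation in the following experiment.

1. Draw $x$ uniformly from $\Omega(y)$.
2. Run $\mathcal M$ on $P$. From the answer to each $q\in\{0,1\}^{\mathcal Y}$, subtract $H\|q\|_1$. Call the resulting vector $A$.
3. Ask the $D$ probes. Let $V$ be the number answered accurately. Round their answers to the nearest integers, and let $Z\in\mathbb Z^D$ be the rounded answers minus the true ones.

Steps 1 and 2 define an online mechanism $\mathcal A_H$ with input $y$ and output $A$. Its errors are exactly those of $\mathcal M$ on a random member of $\Omega(y)$. Averaging over databases is the device used to reduce to oblivious noise in [2, 6]. Here we average only over the extra bits.

**Lemma 2.** *Let $\mathcal M$ be $\epsilon$-DP and let $\zeta_H=(e^\epsilon+1)8^D/H$. For all neighbors $y,y'$, all measurable $F$ with values in $[0,1]$, and all $\mu_i$ as in Lemma 1,*
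$$\mathbb E_y\Bigl[F(A)\prod_{i=1}^D\bigl(1+\mu_i(Z_i)\bigr)\Bigr]\le e^\epsilon\,\mathbb E_{y'}[F(A)]+\zeta_H .$$

*Proof.* Write $y'=y+\sigma e_u$, $K=2^D$ and $m=y(u)+H$. There are $\binom{m+K-1}{K-1}$ ways to divide $m$ records among the cells $(u,v)$. Hence $|\Omega(y')|\le(1+K/H)|\Omega(y)|$, and a given cell $(u,v)$ is empty with probability $(K-1)/(m+K-1)\le K/H$.

Let $G\subseteq\Omega(y)$ be the set of databases in which no cell $(u,v)$ is empty, and put
$$f(z)=\mathbb E_y[F(A)\mathbf 1\{x\in G,\ Z=z\}],\qquad f'(z)=\mathbb E_{y'}[F(A)\mathbf 1\{Z=z\}].$$
Fix $v\in\{0,1\}^D$. The map $x\mapsto x'=x+\sigma e_{(u,v)}$ injects $G$ into $\Omega(y')$ and adds $\sigma v$ to the true probe answers. A transcript therefore has rounded error $z+\sigma v$ on $x$ exactly when it has rounded error $z$ on $x'$. Applying privacy to each pair $x,x'$ and summing gives
$$f(z+\sigma v)\le e^\epsilon(1+K/H)f'(z).$$
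Maximize over $v$, sum over $z$, and apply Lemma 1. This shows that $G$ contributes at most $e^\epsilon\mathbb E_{y'}[F(A)]+e^\epsilon K/H$ to the left side of the lemma. The product is at most $K$ and $\Pr[x\notin G]\le K^2/H$, so the rest contributes at most $K^3/H$. ∎

Take each $\mu_i$ uniform on $\{-\alpha,\dots,\alpha\}$. Rounding keeps an accurate answer accurate, so
$$\mathbb E_y[F(A)e^{cV}]\le e^\epsilon\,\mathbb E_{y'}[F(A)]+\zeta_H .\tag{2}$$
Now let $\mathcal M$ be admissible, let early analysts ask $P$, and let each late analyst $j$ ask $d_j$ of the probes. The sharing incentive gives
$$\mathbb E[V]\ge g\quad\text{on every database.}\tag{3}$$
Since $\mathcal M$ is online, conclusions about its answers to $P$ hold even if the probes are never asked. Taking $F=1$, applying Jensen's inequality and letting $H\to\infty$ shows that $b\ge0$.

**Theorem 1 (Sharing Incentive Budget Limit).** *Let $\mathcal M$ be admissible on $\mathcal Y\times\{0,1\}^D$, with $cD\le\epsilon$. For every early sequence $P$ on $\mathcal Y$, the mechanism $\mathcal A_H$ is*
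$$\bigl(\epsilon-cD,\ \ c(D-g)+\zeta_H\bigr)\text{-DP}.$$

*Proof.* Let $F$ be the indicator of an event and multiply (2) by $e^{-cD}$. Since $V\le D$, we have $F(A)e^{-c(D-V)}\ge F(A)-c(D-V)$. Take expectations and use (3). ∎

By Lemma 4(b) below, a lone analyst can be given almost $ws_j$ answers with an exponentially small miss rate. For such guarantees, $\epsilon-cD$ is almost the early analysts' own share. On every workload, their worst-case error is then no better than that of an approximately private mechanism with essentially that share.

### 5.2 Histogram Queries

We now prove the main limit. The histogram cell to which we apply (2) is chosen by a soft maximum of the errors.

**Theorem 2 (Exponential Query Loss).** *Let $\mathcal M$ be admissible on $[N]\times\{0,1\}^D$, and let early analysts ask the $N$ histogram queries on $[N]$. Suppose that, on every database, all $N$ answers are accurate with probability at least $\pi>0$. Then*
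$$N\le2(1+\theta)e^{\theta},\qquad\text{where }\ \theta=\frac{(\alpha+1)(\epsilon-cg)}{\pi}.$$

*Proof.* Let $\lambda=b/\pi+1/(\alpha+1)$. For $z\in\mathbb R^N$, $u\in[N]$ and $\sigma\in\{\pm1\}$, define
$$\Sigma(z)=\sum_{u,\sigma}e^{\lambda\sigma z_u},\qquad\phi_{u,\sigma}(z)=\frac{e^{\lambda\sigma z_u}}{\Sigma(z)},\qquad\Psi(z)=\sum_{u,\sigma}\phi_{u,\sigma}(z+\sigma e_u).$$
The numbers $\phi_{u,\sigma}(z)$ sum to $1$. Let $\phi^*(z)$ be the largest. Since $\Sigma(z+\sigma e_u)\le\Sigma(z)\bigl(1+(e^\lambda-1)\phi^*(z)\bigr)$, we have
$$\Psi(z)\ge\frac{e^\lambda}{1+(e^\lambda-1)\phi^*(z)}\ge1 .$$
Also $\Sigma(z)\ge2N$, so $\|z\|_\infty\le\alpha$ implies $\phi^*(z)\le e^{\lambda\alpha}/(2N)$. Using $e^\lambda-1\le\lambda e^\lambda$, we get
$$\ln\Psi(z)\ge\lambda\Bigl(1-\frac{e^{\lambda(\alpha+1)}}{2N}\Bigr)\quad\text{whenever }\|z\|_\infty\le\alpha.\tag{4}$$

Draw $y$ uniformly from $\{1,\dots,m\}^N$, run the experiment, and let $W=A-y$ be the vector of histogram errors. For each $y,u,\sigma$, apply (2) with $y'=y-\sigma e_u$ and $F(A)=\phi_{u,\sigma}(A-y')$. The laws of $y$ and $y'$ are at total variation distance $1/m$, so averaging over $y$ gives
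$$\mathbb E[\phi_{u,\sigma}(W+\sigma e_u)e^{cV}]\le e^\epsilon\bigl(\mathbb E[\phi_{u,\sigma}(W)]+1/m\bigr)+\zeta_H .$$
Summing over $u$ and $\sigma$,
$$\mathbb E[\Psi(W)e^{cV}]\le e^\epsilon+2N(e^\epsilon/m+\zeta_H).$$
By Jensen's inequality and (3), the logarithm of the left side is at least $\mathbb E[\ln\Psi(W)]+cg$. We always have $\ln\Psi(W)\ge0$, and (4) applies with probability at least $\pi$. Letting $m,H\to\infty$ yields
$$\pi\lambda\Bigl(1-\frac{e^{\lambda(\alpha+1)}}{2N}\Bigr)\le b .$$
Finally, $\lambda(\alpha+1)=1+\theta$ and $b/(\pi\lambda)=\theta/(1+\theta)$. Hence $2N\le(1+\theta)e^{1+\theta}$, which implies the claim. ∎

Take equal shares and one early analyst. Two cases show the size of the loss.

- **Optimal guarantees.** Here $b\le(1+o(1))\epsilon/k$. With $\pi=1-1/\alpha$, the theorem gives $N\le e^{(1+o(1))\alpha\epsilon/k}$, whereas (1) allows $N=\lfloor e^{\alpha\epsilon}/\alpha\rfloor$.
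- **Laplace guarantees and $k=2$.** Here $b/\epsilon\to1-(1-1/e)/4<0.843$. With $\pi=0.99$ and large $\alpha$, the theorem gives $N\le e^{0.86\alpha\epsilon}$, whereas (1) allows $N=\lfloor0.01e^{\alpha\epsilon}\rfloor$.

For two analysts, the ratio obtained in [14] is $2^{2/3}$.

### 5.3 Arbitrary Counting Queries

**Theorem 3 (Sharp Query Limit).** *Let $\mathcal M$ be admissible on $\{0,1\}^{T+D}$, for any $T$, and let early analysts ask for the counts of the first $T$ bits. For every sufficiently large $n$, there is a database of $n$ records on which they receive at most*
$$(w+\tfrac12)\epsilon-g$$
*accurate answers in expectation.*

*Proof.* Apply (2) with $\mathcal Y$ a single point, $P$ empty, $y=0$, $H=n$, $F=1$, and all $T+D$ bit counts as probes. By Jensen's inequality, the expected total number of accurate answers is at most $(\epsilon+\zeta_n)/c$. For large $n$ this is below $(w+\frac12)\epsilon$. The late analysts, who ask the last $D$ probes, receive at least $g$ of these answers. Some database in $\Omega(0)$ therefore has the stated property. ∎

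In [14] the error of $d$ Laplace answers is counted as $d\sqrt d/\epsilon$, which is the scale of the Euclidean norm of the error vector. To compare on that scale, define an analyst's *Euclidean utility* as the largest $d$ for which their first $d$ answers have total mean squared error at most $\alpha^2$.

**Corollary 1.** *Let $\mathcal M$ be an online $\epsilon$-DP mechanism on $\{0,1\}^{d_1+\dots+d_k}$ that satisfies the sharing incentive for Euclidean utility. Suppose that, on every database, each analyst $j\ge2$ alone gets utility $d_j$ from any $d_j$ queries, and analyst $1$ in the collective gets utility $d_1$ from any opening sequence of $d_1$ queries. Then*
$$\sum_{j=1}^kd_j^{3/2}\le(1+o(1))\sqrt{12}\,\alpha\epsilon .$$

*Proof.* Use the experiment of Theorem 3, with $d_j$ probes for analyst $j$ and analyst $1$ first. Each analyst's total mean squared error is at most $\alpha^2$. After rounding, analyst $j$'s root mean squared error per answer is at most $h/\sqrt3$, where $h=\sqrt3(\alpha/\sqrt{d_j}+\frac12)$.

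For that analyst's probes, take $\mu$ proportional to $\tau(z)=(1-z^2/h^2)_+$. We have $\sum_z\tau(z)\le4h/3+1$ and $0\le\tau\le1$. Concavity of the logarithm and the bound $\ln(1+1/a)\ge1/(a+\frac12)$ give $\ln(1+\mu(z))\ge\tau(z)/(4h/3+3/2)$. The expected sum of $\tau(Z_i)$ over these probes is at least $2d_j/3$.

Lemma 2 with $F=1$, Jensen's inequality and $H\to\infty$ now give
$$\sum_j\frac{d_j^{3/2}}{\sqrt{12}\,\alpha+4\sqrt{d_j}}\le\epsilon .$$
This forces $d_j=O(\alpha^{2/3})$, so $4\sqrt{d_j}=o(\alpha)$. ∎

By Lemma 4(c), a lone analyst can reach $d_j=(1-o(1))(\sqrt{12}\,\alpha s_j)^{2/3}$. With this service and equal shares, the limit for analyst $1$ is $(1+o(1))(\sqrt{12}\,\alpha\epsilon/k)^{2/3}$, and independent mechanisms attain it.

Our domains are exponential in $D$, while the statement in [14] asks for only $2k$ cells. Some growth is unavoidable in Theorem 3. On a fixed domain and for large $\alpha$, independent Laplace histograms answer any number of queries accurately with high probability.

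### 5.4 Expected Utility

Theorem 2 asks for all answers to be accurate. One might hope that an admissible mechanism can still get a fair fraction of them right. To rule this out, we construct databases that can be identified exactly with budget $\epsilon$, but cannot even be located roughly with budget $(1-\rho)\epsilon$.

The databases are the vertices of the $\mathbb Z/2$-homology cover of a graph, a construction used in metric geometry by Arzhantseva, Guentner and Špakula [1] and by Ostrovskii [13]. The argument that they cannot be located is a quantitative relative of the failure of Property A for graphs of large girth [17]. We need a base graph with few cycles. Two parallel edges count as a cycle.

**Lemma 3.** *For every $\Delta\ge2$ there are arbitrarily large connected $\Delta$-regular loopless multigraphs whose cycles $C$ satisfy $\sum_C(4e\Delta)^{-|C|}\le1/15$.*

*Proof.* Take the union of $\Delta$ independent uniform perfect matchings between two sets of size $n$. Any $j$ specified edges lie in a given matching with probability at most $(n-j)!/n!\le(e/n)^j$. A cycle of length $2m$ is specified by its vertices and matchings in at most $(n\Delta)^{2m}$ ways, so the expected number of such cycles is at most $(e\Delta)^{2m}$. The expected sum is thus at most $\sum_{m\ge1}16^{-m}=1/15$.

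Fix an outcome meeting this bound. It has at most $(4e\Delta)^\ell$ cycles of length at most $\ell$, and every component contains a cycle. For large $n$, some component therefore has more than $\ell$ vertices. Take that component. ∎

**Theorem 4 (Loss in Expected Utility).** *For every $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. Let $\epsilon\le1$, $\rho\epsilon\le cD\le\epsilon$ and $g\ge(1-\beta)D$, where $0<\beta<1$. There are a domain $\mathcal Y\times\{0,1\}^D$, an early sequence $P$ and a set $\mathcal D$ of databases such that:*

1. *some online mechanism, which is $\epsilon$-DP on all databases, answers all of $P$ exactly with probability $1/3$ on each $x\in\mathcal D$;*
2. *every admissible mechanism gives at most $C_\rho\beta|P|$ accurate answers in expectation on some $x\in\mathcal D$.*

*Proof.* **The instance.** Set
$$\epsilon_0=(1-\rho)\epsilon,\qquad t=\lceil4/(\rho\epsilon)\rceil,\qquad\Delta=\lceil4e^{\epsilon_0t}\rceil,\qquad\lambda=e^{-\epsilon t}.$$
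Then $\epsilon t\le4/\rho+1$ and $4e\Delta\lambda\le20e^{-3}<1$. Choose an integer $r$ with $(4\alpha+1)/\sqrt r\le\beta^2/2$ and $2^{-r}\le\beta$. Choose $H$ with $\zeta_H\le\beta\epsilon$.

In a graph from Lemma 3, the number of cycles of length at most $2r$ is bounded independently of the size of the graph. Take a graph so large that the fraction $\nu$ of vertices on such cycles satisfies $\Delta\nu\le\beta$. Let $\mathcal Y$ be its edge set, and fix a vertex $o$.

For $\omega\subseteq\mathcal Y$, let $\partial\omega$ be the set of vertices of odd degree in $\omega$. We use twice that $\omega$ is an edge-disjoint union of cycles and of paths whose endpoints list each vertex of $\partial\omega$ once. Define
$$\mathcal F=\{\xi\subseteq\mathcal Y:\ \partial\xi=\{o\}\triangle\{v\}\text{ for some vertex }v\},$$
and call $v$ the *head* of $\xi$. By connectivity, the sets with a given head form a coset of the cycle space. A uniform $\xi$ therefore has a uniform head. Toggling an edge at the head moves the head across that edge. These *moves* make $\mathcal F$ a $\Delta$-regular undirected graph.

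Let $y_\xi=t\mathbf 1_\xi$ and $\mathcal D=\bigcup_{\xi\in\mathcal F}\Omega(y_\xi)$. Let $P$ list all counting queries on $\mathcal Y$.

**Part 1.** We claim that
$$\Lambda(y):=\sum_{\xi\in\mathcal F}e^{-\epsilon\|y-y_\xi\|_1}\le\tfrac32\quad\text{for all }y\in\mathbb R^{\mathcal Y}.$$
Clamping $y$ to $[0,t]^{\mathcal Y}$ does not decrease $\Lambda$, and $\Lambda$ is convex on that box. We may therefore take $y=t\mathbf 1_\eta$ for some $\eta\subseteq\mathcal Y$. The set $O=\partial\eta\triangle\{o\}$ has odd size $2m+1$, and $\Lambda(y)$ is the sum of $\lambda^{|\omega|}$ over all $\omega$ with $\partial\omega=O\triangle\{v\}$ for some $v$.

Decompose each such $\omega$ into cycles and paths. Sets of cycles have total weight at most $\prod_C(1+\lambda^{|C|})\le e^{1/15}$. Nonempty paths from a given vertex have total weight at most $\kappa=\sum_{\ell\ge1}(\Delta\lambda)^\ell<1/9$.

- If $v\notin O$, there are $m+1$ paths. List them by always starting at the first vertex of $O$ not yet used as an endpoint. The list determines $v$, so these path systems have total weight at most $\kappa^{m+1}\le1/9$.
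- If $v\in O$, choose $v$ and then list the $m$ paths on $O\setminus\{v\}$ in the same way. The total weight is at most $(2m+1)\kappa^m\le1$.

Thus $\Lambda(y)\le\frac{10}9e^{1/15}<\frac32$.

We now use an exponential mechanism [11] with a fixed normalizer. Given $x$, compute $y(u)=\sum_vx(u,v)-H$. Select each $\xi\in\mathcal F$ with probability $\frac13e^{-\epsilon\|y-y_\xi\|_1}$, and answer every query from $y_\xi+H\mathbf 1$. With the remaining probability, refuse everything.

Between neighbors, each selection probability changes by a factor of at most $e^\epsilon$. Their totals $p,p'$ are at most $1/2$, so
$$1-p'\le1-e^{-\epsilon}p\le(2-e^{-\epsilon})(1-p)\le e^\epsilon(1-p).$$
The mechanism is therefore $\epsilon$-DP. On $\Omega(y_\xi)$ it selects $\xi$ with probability $1/3$.

**Part 2: decoding.** As in reconstruction attacks [4], we turn the output of $\mathcal A_H$ into a guess $\hat\xi\in\mathcal F$. Let $\gamma_\xi$ be the fraction of its answers that are accurate for $y_\xi$. Go through the $\xi$ with $\gamma_\xi\ge\beta$ in decreasing order of $\gamma_\xi$. Keep each one whose Hamming distance from all those already kept exceeds $r$.

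Let $\xi,\xi'$ be kept, at distance $h>r$. For a uniform query $q$, the difference $q^T(y_\xi-y_{\xi'})$ is $t$ times a shifted $\mathrm{Bin}(h,\frac12)$ variable, whose atoms are at most $1/\sqrt h$. An answer can be accurate for both only if this difference lies in $[-2\alpha,2\alpha]$. That happens for a fraction at most $(4\alpha+1)/\sqrt r\le\beta^2/2$ of the queries.

Suppose $m$ sets are kept, and let $\Gamma\ge m\beta$ be the sum of their $\gamma_\xi$. Apply Cauchy–Schwarz to the number of kept sets for which a random answer is accurate:
$$\Gamma^2\le\Gamma+m^2\beta^2/2\le\Gamma+\Gamma^2/2 .$$
So $\Gamma\le2$. We output each kept $\xi$ with probability $\gamma_\xi/2$, and output $\emptyset$ otherwise.

Now draw $\xi$ uniformly from $\mathcal F$, run $\mathcal A_H$ on $y_\xi$, and let $f_j=\Pr[|\hat\xi\triangle\xi|\le j]$. If $\gamma_\xi\ge\beta$, then $\xi$ is within distance $r$ of a kept set whose fraction is at least $\gamma_\xi$. Hence
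$$\mathbb E[\gamma_\xi]\le\beta+2f_r.\tag{5}$$

**Part 2: the guess is rarely close.** By Theorem 1, $\mathcal A_H$ is $(\epsilon_0,2\beta\epsilon)$-DP. One move changes $t$ records. Across a move, the laws of $\hat\xi$ therefore satisfy the privacy inequality with parameters $(\epsilon_0t,\delta')$, where $\delta'=2\epsilon te^{\epsilon_0t}\beta$.

Suppose that $|\hat\xi\triangle\xi|\le2r$ and that the head of $\xi$ is on no cycle of length at most $2r$. The set $\hat\xi\triangle\xi$ consists of cycles, which must avoid that head, and at most one path, which ends there. So at most one of the $\Delta$ moves brings $\xi$ closer to $\hat\xi$, and the others increase the distance by one.

Obtain $\xi'$ from $\xi$ by a uniform move. The pair $(\xi,\xi')$ is exchangeable. For $j<2r$, consider the event
$$|\hat\xi\triangle\xi|\le j\quad\text{and}\quad|\hat\xi\triangle\xi'|=|\hat\xi\triangle\xi|+1 .$$
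When $\hat\xi$ is computed from $y_\xi$, this event has probability at least $(f_j-\nu)/2$. When $\hat\xi$ is computed from $y_{\xi'}$, it has probability at most $f_{j+1}/\Delta+\nu$, because the move from $\xi'$ to $\xi$ must decrease the distance. Applying privacy to each pair and averaging gives
$$f_j\le\nu+2e^{\epsilon_0t}(f_{j+1}/\Delta+\nu)+2\delta'\le\tfrac12f_{j+1}+\Delta\nu+2\delta'.$$
Iterating over $j=r,\dots,2r-1$ gives $f_r\le2^{-r}+2\Delta\nu+4\delta'\le3\beta+4\delta'$. By (5),
$$\mathbb E[\gamma_\xi]\le7\beta+8\delta'\le C_\rho\beta,\qquad C_\rho=7+16(4/\rho+1)e^{4/\rho+1}.$$
The left side is the expected fraction of accurate answers of $\mathcal M$, averaged over databases in $\mathcal D$. Some database is at or below this average. ∎

## 6 Reserve and Lend

To match these limits, we need a stand-alone mechanism that pays only about $1/w$ per accurate answer. We use a discrete, flat-topped variant of the $K$-norm mechanism [8]. Versions for the cube and for counts appear in Steinke and Ullman [16] and in Joseph and Yu [9].

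> **Algorithm 1: Box$(s,d,r)$**, with budget $s$ and integers $d,r\ge1$.
>
> 1. Draw $(J_-,J_+)\in\mathbb N^2$ with probability proportional to $(2r+1+J)^de^{-sJ}$, where $J=J_-+J_+$.
> 2. Answer each of the first $d$ queries with fresh uniform noise from $\{-r-J_-,\dots,r+J_+\}$.
> 3. Refuse all later queries.

**Lemma 4.** *Box is online and $s$-DP. On every database and every sequence of $d$ queries, the following hold.*

*(a) For $r=\alpha$, its expected utility is nondecreasing in $s$, and is at least $ws-o(1)$ as $d\to\infty$.*

*(b) If $0<\eta<\frac12$, $d\le(1-2\eta)ws$ and $r=\lceil(1-\eta)\alpha\rceil$, then all answers are accurate except with probability at most $2e^{-\eta^2\alpha s/2}$.*

*(c) For suitable $r$, its total mean squared error is at most $(1+o(1))d^3/(12s^2)$ as $d\to\infty$.*

*Proof.* Let $m_\pm(z)=\max_i(\pm z_i-r)_+$. Summing over the boxes that contain $z$ shows that the noise vector equals $z$ with probability proportional to $e^{-s(m_-(z)+m_+(z))}$. Adding a vector in $\{0,1\}^d$ raises $m_+$ by $0$ or $1$ and lowers $m_-$ by $0$ or $1$. Their sum changes by at most $1$, which proves privacy.

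For accuracy, note that
$$\Pr[J=i]\propto(i+1)(2r+1+i)^de^{-si}.$$

(a) The expected utility is $dw\,\mathbb E[1/(w+J)]$. Raising $s$ reweights the law of $J$ by a decreasing function, which proves monotonicity. Moreover,
$$\frac{\Pr[J=i+1]}{\Pr[J=i]}\le\exp\Bigl(\frac{d+1}{i+1}-s\Bigr).$$
For each $\eta\in(0,1)$, this ratio is at most $e^{-\eta s}$ once $i\ge(d+1)/((1-\eta)s)$. Hence $\mathbb E[J]\le(1+o(1))d/s$, and Jensen's inequality gives the claim.

(b) Whenever $d\le(1-\eta)(2r+1)s$, the function $(2r+1+i)^de^{-(1-\eta)si}$ is nonincreasing in $i$. Then $J$ is stochastically dominated by the law proportional to $(i+1)e^{-\eta si}$, which is that of a sum of two independent geometric variables. Thus
$$\Pr[J>a]\le2e^{-\eta sa/2}\quad\text{for all }a\ge0.\tag{6}$$
The condition on $d$ holds here because $2r+1\ge(1-\eta)w$. All answers are accurate when $J\le\eta\alpha$.

(c) Take $r=\lceil d/(2(1-\eta)s)\rceil$, so that (6) applies. Each noise value has second moment at most $\mathbb E[(r+J+1)^2]/3=(1+o(1))r^2/3$. Let $\eta\to0$ slowly. ∎

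Now let $L=\{2,\dots,k\}$. **Reserve and Lend** gives each late analyst $j$ a separate copy of Box with budget $\hat s_j\le s_j$. Analyst $1$ is served by a separate mechanism, with budget $s_1$ plus the unused amounts $s_j-\hat s_j$ of all other participants.

**Theorem 5 (Matching Mechanisms).** *Let $g_j<ws_j$ for all $j\in L$, and let $0<b'<\epsilon-g/w$. For sufficiently large $d_j$, each of the following is achieved by an admissible, analyst monotonic mechanism.*

1. *Analyst $1$ has expected utility at least $wb'$ on every sufficiently long sequence of their queries.*
2. *Analyst $1$ receives $N$ histogram counts, all accurate with probability at least $\pi$, for any $N\le(1-\pi)e^{\alpha b'}$.*

*Proof.* Choose $\hat s_j>g_j/w$ so close to $g_j/w$ that analyst $1$'s budget in the full collective exceeds $b'$. Lemma 4(a) provides the guarantees, and composition gives privacy. Serve analyst $1$ by Box with $r=\alpha$ and large $d$ for part 1, and by the Laplace histogram for part 2.

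Late analysts are unaffected by who else participates. A new participant can only raise analyst $1$'s budget, and the expected utility of both mechanisms is nondecreasing in the budget. ∎

**Theorem 6 (Lottery).** *Suppose each late analyst $j$ has an online $s_j$-DP mechanism guaranteeing $(1-\beta/2)d_j$ out of $d_j$. Let $\mathcal B$ be any online $\epsilon$-DP mechanism. There is an admissible, analyst monotonic mechanism with $g_j=(1-\beta)d_j$ that, in the full collective, gives every analyst at least $\beta/2$ times their expected utility under $\mathcal B$ on every input.*

*Proof.* With probability $1-\beta/2$, serve the participants independently with their own shares. Otherwise, run $\mathcal B$ if all $k$ participate, and refuse everything if they do not. Both branches are private and analyst monotonic, and the coin is independent of the data. The guarantees follow from $(1-\beta/2)^2\ge1-\beta$. ∎

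### 6.1 Utility and Trade-offs

For arbitrary counting queries, Theorems 3 and 5 place the limit between $w\epsilon-g$ and $w\epsilon-g+\epsilon/2$. When $\epsilon<2$, the gap is less than one query.

For histograms, Theorems 2 and 5 agree on the leading term $\alpha(\epsilon-g/w)$ of $\ln N$, for instance when $\pi=1-1/\alpha$. The early analyst can borrow the budget that the late analysts' stand-alone mechanisms waste, and asymptotically no more.

For expected utility, take two analysts with equal shares, $\epsilon\le1$, $\alpha\epsilon$ large and $d_2=\lfloor\alpha\epsilon/2\rfloor$. Theorem 4 applies with $\rho=1/5$. Lemma 4(b) with $\eta=1/4$ gives miss rate at most $2e^{-\alpha\epsilon/64}$, so Theorem 6 applies whenever $4e^{-\alpha\epsilon/64}\le\beta<1$. Throughout this range, the worst-case factor lost against an unconstrained mechanism is $\Theta(1/\beta)$. At the smallest such $\beta$ it is $e^{\Theta(\alpha\epsilon)}$.

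## 7 Conclusion

An online mechanism with the sharing incentive must set aside about $1/(2\alpha+1)$ of its budget for every accurate answer it promises to a late analyst. This determines the query limit for arbitrary counting queries to within $\epsilon/2$. Where utility grows quickly with the budget, the same reservation causes exponential losses, already for two analysts. The matching mechanisms are analyst monotonic, so that stronger condition adds no further cost in these problems.

Our limits concern pure differential privacy, and their proofs use large domains and databases. The corresponding limits for approximate privacy and for small databases remain open.
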